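# SWITCHING SETS OF FINITE ORDER HAVE FINITE MINKOWSKI CONTENT, WITH APPLICATION TO THE ACTIVE SETS OF A QUASILINEAR ELLIPTIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic systems are studied that are smooth up to a term bounded by a switching function. Near every zero of finite order, the zero set of this function is shown to have finite upper Minkowski content of codimension one. The theorem is applied to box-constrained control of quasilinear elliptic equations on convex domains, with an integrand that is uniformly convex in the control. If the data are real analytic and the integrand does not couple state and control, then every nonconstant stationary control satisfies strict complementarity and the usual structural assumption on the active set. The same holds for general integrands and smooth data of finite type. The boundary must be analytic, respectively smooth, where the switching set reaches it. Under a second-order sufficient condition, finite element error estimates follow for the controls and for their active sets.

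**AMS subject classifications.** 35B60, 35J62, 35R35, 49K20, 49M25, 65N30

**Key words.** Optimal control, quasilinear elliptic equations, active sets, nodal sets, strict complementarity, error estimates

## 1. Introduction

We have two goals. The first is a general theorem on the zero sets of switching functions in nonsmooth elliptic systems. The second is to deduce from it, under conditions on the data alone, two properties of optimal controls that the numerical analysis of control problems usually takes as hypotheses.

The underlying question is the following: how large can the set be on which an optimal control passes from its bounds into the interior of the admissible interval?

We study it for the problem of Casas and Tröltzsch [10],

$$
(P)\qquad \min J(u):=\int_\Omega L(x,y_u(x),u(x))\,dx,\qquad \alpha\le u(x)\le\beta\ \text{ a.e. in }\Omega,
$$

where $L_{uu}\ge\Lambda>0$ and $y_u$ solves

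$$
-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The standard example of an integrand is

$$
L(x,y,u)=\ell(x,y)+\frac\Lambda2u^2. \tag{1.2}
$$

A stationary control $\bar u$ with state $\bar y$ and adjoint state $\bar\varphi$ has the *switching functions* and the *switching set*

$$
w_\lambda:=L_u(\cdot,\bar y,\lambda)+\bar\varphi,\quad \lambda\in\{\alpha,\beta\},\qquad \Sigma:=\{w_\alpha=0\}\cup\{w_\beta=0\}.
$$

On $\Sigma$ a bound is active while its multiplier vanishes. This set contains the boundaries of the active sets in $\Omega$ and all kinks of $\bar u$.

Since the superconvergence result of Meyer and Rösch [17], it has been customary to assume that the mesh cells meeting the kinks have total measure $O(h)$. Assumptions of this kind give the order $h^{3/2}$ for piecewise linear controls; see [19], [5] and, for (P) with the integrand (1.2), [10, Theorem 4.5]. Without it, [10] obtains the order $o(h)$. The weaker hypothesis $|\Sigma|=0$ is strict complementarity, which is used in the analysis of Newton methods [16], [7]. Both hypotheses concern the unknown solution. To our knowledge, for problems such as (P) they have only been assumed, or derived from another such hypothesis, for instance $\nabla w_\lambda\ne0$ on $\{w_\lambda=0\}$.

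We prove that there are $C>0$ and an integer $m\ge1$ with

$$
|\{x:\operatorname{dist}(x,\Sigma)\le\rho\}|\le C\rho,\qquad |\{|w_\lambda|\le\varepsilon\}|\le C\varepsilon^{1/m}\qquad\forall\,\rho,\varepsilon\in(0,1] \tag{1.3}
$$

in each of two cases.

* The data are real analytic, $L_{yu}=0$, and $\bar u$ is any nonconstant stationary control (Theorem 3.4).
* The data are smooth and of finite type, and $\bar u$ is any stationary control (Theorem 3.2). Finite type is a condition on the Taylor series of the data.

As in [10], $\Omega\subset\mathbb R^n$, $n=2,3$, is convex. Its boundary has to be analytic, respectively smooth, only where $\Sigma$ reaches it. For (1.2) with $\alpha,\beta\neq0$ this never happens. No genericity, transversality or second-order condition is needed, and $\bar u$ need not be a minimizer. Both estimates in (1.3) can fail for general $C^\infty$ data.

The difficulty is that the solution does not inherit the smoothness of the data. For tracking with the Poisson equation one has $\Delta^2\bar\varphi=\bar u+\Delta y_d$, so $\bar\varphi$ is in general not of class $C^5$. Yet $w_\lambda$ can have zeros of arbitrarily high order. The theorems of Yomdin [21] and Bär [4] on zero sets require at least as many derivatives as the order of the zero. The theory of nodal sets [15], [13], [14], [18] admits nonsmooth coefficients, but concerns homogeneous linear equations, whose zeros of high order form a set of codimension two. Here such zeros can fill a hypersurface. Free boundaries of a different, unstable type in optimal control are studied in [11].

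Several of our tools have precedents. Polynomial approximation at a zero goes back to work such as [6], [13]. The telescoping of local replacements is used in [20] to prove Schauder estimates, and covering by induction on the degree is used in [18]. The additional step needed here is to treat hypersurfaces of high-order zeros without losing a logarithm; this is Step 4 of Lemma 2.4.

In Section 4 we assume the second-order sufficient condition of [10]. In both cases above we then obtain the order $h^{3/2}$ with no hypothesis on the active set, and error estimates for the active sets themselves.

## 2. A general theory of switching sets

### 2.1. An abstract elliptic system

Let $U\subset\mathbb R^n$, $n\ge2$, be open, bounded and convex. Let $x_0\in\bar U$, and let $B$ be an open ball centered at $x_0$.

**(A1)** *The set $\partial U\cap B$ is empty or a $C^\infty$ hypersurface. The functions $F:\bar U\times\mathbb R^q\times\mathbb R^{q\times n}\to\mathbb R^q$ and $G:\bar U\times\mathbb R^q\to\mathbb R$ are of class $C^\infty$.*

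**(A2)** *The function $Z\in C^1(\bar U)^q$ vanishes on $\partial U\cap B$ and satisfies $|Z|+|\nabla Z|\le M$. With $w:=G(\cdot,Z)$,*

$$
|\Delta Z-F(x,Z,\nabla Z)|\le M|w|\quad\text{a.e. in }U. \tag{2.1}
$$

A function is *flat* at $x_0$ if it is $O(|x-x_0|^k)$ for every $k$. Otherwise, the largest integer $k$ with this property is its *order* at $x_0$.

We first compare $Z$ with smooth solutions on shrinking balls. For $x\in\bar U$ and $R>0$ put

$$
r_j=2^{-j}R,\qquad U_j=U\cap B(x,r_j),\qquad \omega_j=\sup_{U_j}|w|.
$$

**LEMMA 2.1.** *Assume (A1) and (A2). There is $R\in(0,1]$ such that, whenever $|x-x_0|\le R$, there are solutions $Z_j$ of $\Delta Z_j=F(\cdot,Z_j,\nabla Z_j)$ in $U_j$ that are smooth on $\bar U_{j+1}$. With $W_j=G(\cdot,Z_j)$, they satisfy for all $j,k\ge0$*

$$
|Z-Z_j|+|w-W_j|\le Cr_j^2\omega_j\quad\text{on }U_j, \tag{2.2}
$$

$$
|D^k(Z_{j+1}-Z_j)|+|D^k(W_{j+1}-W_j)|\le C_kr_j^{2-k}\omega_j\quad\text{on }U_{j+3}, \tag{2.3}
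$$

$$
|D^kZ_j|+|D^kW_j|\le C_k\Big(1+\sum_{i<j}r_i^{2-k}\omega_i\Big)\quad\text{on }U_{j+2}. \tag{2.4}
$$

*The numbers $R,C,C_k$ are independent of $x$ and depend on $Z$ only through $M$.*

*Proof.* Take $R$ so small that $\bar B(x_0,2R)\subset B$. Let $v\in H_0^1(U_j)$ solve $\Delta v=g\in L^\infty(U_j)$. Since $U_j$ is convex, we can use the barrier $t(2r_j-t)/2$, where $t$ is the distance to a supporting hyperplane. It gives $|v|\le r_j\operatorname{dist}(\cdot,\partial U_j)\|g\|_\infty$. With the interior gradient estimate we obtain

$$
\|v\|_\infty+r_j\|\nabla v\|_\infty\le Cr_j^2\|g\|_\infty .
$$

Put $e=\Delta Z-F(\cdot,Z,\nabla Z)$. We seek $Z_j=Z+v$ with

$$
\Delta v=F(\cdot,Z+v,\nabla Z+\nabla v)-F(\cdot,Z,\nabla Z)-e,\qquad v|_{\partial U_j}=0 .
$$

For small $R$, this is a fixed point equation for a contraction on the unit ball of $W^{1,\infty}(U_j)^q$. As $|e|\le M\omega_j$, the fixed point satisfies $\|v\|_{W^{1,\infty}}\le Cr_j\omega_j$. The right-hand side is therefore bounded by $C\omega_j$, and (2.2) follows.

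The rescaled function $\zeta(\xi)=(Z_j(x+r_j\xi)-Z_j(x))/r_j$ is uniformly bounded in $W^{1,\infty}$ and constant on the rescaled part of $\partial U$. It solves

$$
\Delta\zeta=r_jF(x+r_j\xi,Z_j(x)+r_j\zeta,\nabla\zeta).
$$

The rescaled boundaries are uniformly smooth. Local $W^{2,p}$ and Schauder estimates [12, Chapters 6 and 9], applied repeatedly to the components, give

$$
|D^kZ_j|\le C_kr_j^{1-k}\quad\text{on }U_{j+1},\qquad k\ge1 .
$$

Let $V=Z_{j+1}-Z_j$. By the mean value theorem in integral form,

$$
\Delta V=b_1\nabla V+b_2V,\qquad W_{j+1}-W_j=b_3V\qquad\text{in }U_{j+2},
$$

where $|D^kb_i|\le C_kr_j^{-k}$. Moreover, $V=0$ on $\partial U$, and $|V|\le Cr_j^2\omega_j$ by (2.2). The scaled Schauder estimates for this linear system yield (2.3). Summation gives (2.4). □

**LEMMA 2.2.** *Assume (A1) and (A2), and let $w$ be flat at $x_0$. Then $Z$ has an asymptotic expansion at $x_0$ in a formal power series $\hat Z$. In the sense of formal power series,*

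$$
\Delta\hat Z=F(x,\hat Z,\nabla\hat Z),\qquad G(x,\hat Z)=0 .
$$

*Proof.* Apply Lemma 2.1 with $x=x_0$. The numbers $\omega_j$ decay faster than every power of $r_j$. By (2.3), each sequence $D^kZ_j(x_0)$ converges, also faster than every power of $r_j$. Let $\hat Z$ be the series whose derivatives are these limits.

By (2.4), $D^kZ_j$ is bounded on $U_{j+2}$ independently of $j$. Taylor's formula and (2.2) show that $\hat Z$ is the asymptotic expansion of $Z$.

Each Taylor coefficient of $\Delta Z_j-F(\cdot,Z_j,\nabla Z_j)=0$ depends continuously on finitely many derivatives of $Z_j$ at $x_0$. Passing to the limit gives the first identity. Finally, $G(x,\hat Z)$ is the expansion of the flat function $w$. □

For analytic data we shall also need unique continuation. The following result is classical in nature; see [2] and, for convex boundaries, [1]. We include a proof of the form that we use.

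**LEMMA 2.3.** *Let $U$ and $B$ be as in (A1). Suppose that $V\in H^2(U\cap B)^q$ vanishes on $\partial U\cap B$, is flat at $x_0$, and satisfies $|\Delta V|\le C(|V|+|\nabla V|)$. Then $V=0$ near $x_0$.*

*Proof.* Let $x_0=0$. We use the coordinates $(t,\theta)=(\log|x|,x/|x|)$, $t<0$, and denote by $\nabla_c$ and $\Delta_c$ the gradient and the Laplacian of the cylinder. For $\tau\ge1$ put $\vartheta=\tau(2t-e^t)$ and $g=\vartheta'\in[\tau,2\tau]$.

Let $Y\in H^2(U)$ vanish on $\partial U$, near $0$, and outside a small ball centered at $0$. For $v=e^{-\vartheta}Y$ we have

$$
Pv:=e^{-\vartheta}|x|^2\Delta Y=\Delta_cv+(2g+n-2)v_t+bv,\qquad b=g^2+g'+(n-2)g .
$$

Here $b'\le-2\tau^2e^t$. The $t$-component $N_t$ of the outer normal $N$ is nonnegative by convexity. Integration with respect to $dt\,d\theta$ gives

$$
\int Pv\,v_t=\frac12\int_{\partial}(\partial_Nv)^2N_t+\int(2g+n-2)v_t^2-\frac12\int b'v^2\ \ge\ 2\tau\int v_t^2+\tau^2\int e^tv^2 .
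$$

Hence $\tau\int v_t^2+\tau^2\int e^tv^2\le\tau^{-1}\int|Pv|^2$. Multiplying $Pv$ by $e^tv$, we also find

$$
\int e^t|\nabla_cv|^2\le C\int\big(\tau^{-2}|Pv|^2+v_t^2+\tau^2e^tv^2\big)\le \frac C\tau\int|Pv|^2 .
$$

In the original variables, these estimates imply

$$
\tau\int_U e^{-2\vartheta}|x|^{1-n}\big(|Y|^2+|x|^2|\nabla Y|^2\big)dx\le C\int_U e^{-2\vartheta}|x|^{4-n}|\Delta Y|^2dx .
$$

Let $\chi$ be a cutoff function supported in $B(0,2r)$ and equal to one on $B(0,r)$, with $r$ small. By Caccioppoli's inequality, $\int_{U\cap B(0,s)}|\nabla V|^2=O(s^k)$ for all $k$. A further cutoff at the origin can therefore be removed, and the estimate applies to the components of $\chi V$.

Add these estimates. For large $\tau$, the part of the right-hand side over $B(0,r)$ is absorbed on the left. Since $\vartheta'\ge\tau$, we obtain $\int_{U\cap B(0,r/2)}|V|^2\le C4^{-\tau}$. Let $\tau\to\infty$. □

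### 2.2. A covering lemma

This subsection involves no differential equation. Cubes are closed and have sides parallel to the axes, and $r_Q$ denotes the side length of $Q$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$. For a continuous function $w$ we write

$$
S(Q)=\max_Q|w|,\qquad E_k(Q)=\min_{P\in\mathcal P_k}\max_Q|w-P| .
$$

We shall repeatedly use the equivalence

$$
\max_Q|P|\ \asymp\ \sum_{|\gamma|\le m}|\partial^\gamma P(x)|\,r_Q^{|\gamma|},\qquad P\in\mathcal P_m,\ x\in Q, \tag{2.5}
$$

whose constants depend only on $n$ and $m$.

Let $I=[0,1]^n$. For $x\in I$ and $0<r\le1$, let $Q(x,r)\subset I$ be the cube of side $r$ whose center is nearest to $x$. These cubes increase continuously with $r$. The cube $Q(x,r)$ contains every point of $I$ within distance $r/2$ of $x$.

**LEMMA 2.4.** *For every integer $m\ge1$ there are $\eta,C>0$, depending only on $n$ and $m$, with the following property. Let $w$ be continuous on a cube $Q_*$, and suppose that*

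$$
E_m(Q)\le\eta\,(r_Q/r_{Q_*})^{1/2}S(Q)\quad\text{for all cubes }Q\subset Q_* . \tag{2.6}
$$

*Then, for $0<\rho\le1$, the set $\{x\in Q_*:|w(x)|<\frac12\rho^mS(Q_*)\}$ can be covered by $C\rho^{1-n}$ cubes of side $\rho\,r_{Q_*}$.*

*Proof.* We prove the following statement for $k=0,\dots,m$.

$(I_k)$ *There are $\eta_k>0$ and $C_k\ge1$ such that, if (2.6) holds with $\eta=\eta_k$ and $E_k(Q_*)\le\eta_kS(Q_*)$, then $X:=\{x\in Q_*:|w(x)|<\frac12\rho^kS(Q_*)\}$ can be covered by $C_k\rho^{1-n}$ cubes of side $\rho\,r_{Q_*}$.*

The lemma is $(I_m)$. For $k=0$ and $\eta_0=1/4$, the set $X$ is empty.

Let $k\ge1$, assume $(I_{k-1})$, and write $\varepsilon=\eta_{k-1}$. We normalize $Q_*=I$ and $S(I)=1$. Below, $c$ and $C$ depend only on $n$ and $m$. We shall choose first a large $A\ge1$, then a small $\delta>0$, and finally $\eta_k\le\varepsilon/2$ so that $\kappa:=A\eta_k\le1$ is sufficiently small.

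If $E_{k-1}(I)\le\varepsilon$, then $(I_{k-1})$ gives the assertion. Otherwise, let $P_0\in\mathcal P_k$ be a best approximation of $w$ on $I$, and let $H$ be its homogeneous part of degree $k$. In the Euclidean norm of the coefficients,

$$
c\varepsilon\le\|H\|\le C .
$$

For $x\in X$, let $r(x)$ be the smallest $r\in[\rho,1]$ such that $S(Q(x,s))\le As^k$ for all $s\in[r,1]$. By continuity,

$$
S(Q(x,r(x)))=A\,r(x)^k\quad\text{if }r(x)>\rho . \tag{2.7}
$$

*Step 1. Expansion at a point of $X$.* Write $r=r(x)$, and let $J$ be the largest integer with $2^{-J}\ge r$. For $1\le j\le J$, let $P_j\in\mathcal P_m$ be a best approximation on $Q(x,2^{-j})$. Then

$$
|w-P_j|\le\kappa\,2^{-j(k+1/2)}\quad\text{on }Q(x,2^{-j}),\qquad0\le j\le J .
$$

By (2.5), the differences $D_j=P_{j+1}-P_j$ satisfy $|\partial^\gamma D_j(x)|\le C\kappa2^{-j(k+1/2-|\gamma|)}$.

Let $T$ denote Taylor expansion of degree $k-1$ at $x$, and put $p_x=TP_J$. Since $P_0-TP_0=H(\cdot-x)$, we have for $0\le i\le J$

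$$
w-H(\cdot-x)-p_x=(w-P_i)+\sum_{j<i}(D_j-TD_j)-\sum_{i\le j<J}TD_j .
$$

The first sum contains monomials in $z-x$ of degree at least $k$, and the second contains monomials of degree less than $k$. In either case, a monomial coming from $D_j$ is bounded on $Q(x,2^{-i})$ by $C\kappa2^{-j/2}2^{-ik}$. We sum over $j$ and choose the largest $i\le J$ with $z\in Q(x,2^{-i})$. This gives

$$
|w(z)-H(z-x)-p_x(z)|\le C\kappa\,(r+|z-x|)^k\qquad\forall z\in I .
$$

In particular, $|w-p_x|\le Cr^k$ on $Q(x,r)$, so that

$$
E_{k-1}(Q(x,r))\le Cr^k . \tag{2.8}
$$

It also follows that $|p_x|\le CAr^k$ on $Q(x,r)$. Since $p_x\in\mathcal P_{k-1}$, (2.5) yields

$$
|w(z)-H(z-x)|\le C\big[Ar+\kappa|z-x|\big](r+|z-x|)^{k-1}\qquad\forall z\in I . \tag{2.9}
$$

*Step 2. Reduction to a packing estimate.* We choose points $x_i\in X$ successively and put $r_i=r(x_i)$ and $Q_i=Q(x_i,r_i)$. Each $x_i$ is taken outside the preceding cubes, with $r_i$ at least half the supremum of $r(\cdot)$ over the part of $X$ not yet covered. Then

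$$
|x_i-x_j|>\tfrac14\max\{r_i,r_j\}\qquad(i\ne j). \tag{2.10}
$$

As $r_i\ge\rho$, the procedure stops, and the cubes $Q_i$ cover $X$.

Take $A\ge C/\varepsilon$. If $r_i>\rho$, then (2.7) and (2.8) give $E_{k-1}(Q_i)\le\varepsilon S(Q_i)$. Moreover, (2.6) is inherited by $Q_i$, and

$$
|w|<\tfrac12(\rho/r_i)^{k-1}S(Q_i)\quad\text{on }X\cap Q_i .
$$

By $(I_{k-1})$, the set $X\cap Q_i$ is covered by $C_{k-1}(r_i/\rho)^{n-1}$ cubes of side $\rho$. This is also true if $r_i=\rho$. It remains to prove

$$
\sum_ir_i^{\,n-1}\le C(n,m,\varepsilon). \tag{2.11}
$$

Let $x,x'\in X$ have radii $r,r'$, and put $t=\min\{1,r+r'+|x-x'|\}$. Using (2.9) at both points, we get

$$
|H(z-x)-H(z-x')|\le C\big[A(r+r')+\kappa|x-x'|\big]t^{k-1}\quad\text{on }Q(x,t).
$$

The polynomial on the left belongs to $\mathcal P_{k-1}$, and its part of degree $k-1$ is the directional derivative $\partial_{x'-x}H$. Hence

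$$
\|\partial_{x-x'}H\|\le C\big[A(r+r')+\kappa|x-x'|\big].
$$

Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the singular values of the linear map $\xi\mapsto\partial_\xi H$, with orthonormal singular vectors $e_1,\dots,e_n\in\mathbb R^n$. Euler's identity gives $\sigma_1\ge c\varepsilon$. For $l=1,2$, let $\pi_l$ be the orthogonal projection onto the span of $e_{l+1},\dots,e_n$. Since $\sigma_l|\xi-\pi_l\xi|\le\|\partial_\xi H\|$, we obtain

$$
|x-x'|\le2|\pi_l(x-x')|+\frac{CA}{\sigma_l}(r+r'),\qquad\text{provided that }\kappa\le c\,\sigma_l . \tag{2.12}
$$

*Step 3. The case $\sigma_2\ge\delta$.* For small $\kappa$ we can use (2.12) with $l=2$. Fix a dyadic number $t\le1$ and consider the points $x_i$ with $t/2<r_i\le t$.

Divide $\pi_2(I)$ into at most $Ct^{2-n}$ sets of diameter at most $t$. By (2.12), the points that project into one of these sets lie in a ball of radius $C(A,\delta)t$. By (2.10), their number is bounded in terms of $A$ and $\delta$. The indices under consideration therefore contribute at most $C(A,\delta)t$ to (2.11). Summation over $t$ proves (2.11).

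*Step 4. The case $\sigma_2<\delta$.* Now $H$ is close to a power of a linear form:

$$
|H(\xi)-H(e_1)(\xi\cdot e_1)^k|\le C\delta|\xi|^k . \tag{2.13}
$$

Let $x,x'\in X$ have radii $r'\le r$, and suppose that $|\pi_1(x-x')|\le2r$. By (2.12), $|x-x'|\le Kr$ with $K=CA/\varepsilon$. We claim that $r'\ge\delta r$.

Suppose the contrary. Then $r>\rho$, so (2.7) applies at $x$. On the other hand, (2.9) at $x'$ and (2.13) give, for $z\in Q(x,r)$,

$$
\big|w(z)-H(e_1)((z-x')\cdot e_1)^k\big|\le CK^k(A\delta+\kappa)r^k\le r^k ,
$$

if $\delta$ and then $\kappa$ are small enough.

The affine function $g(z)=|H(e_1)|^{1/k}(z-x')\cdot e_1$ satisfies $|\nabla g|\le C$. Because $x\in X$, it also satisfies $|g(x)|^k\le|w(x)|+r^k\le2r^k$. Thus $|g|\le Cr$ on $Q(x,r)$, and $S(Q(x,r))\le Cr^k$. This constant is independent of $A$, so we contradict (2.7) if $A$ was chosen large enough. The claim is proved.

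Consider the $(n-1)$-dimensional balls with centers $\pi_1x_i$ and radii $r_i$. Suppose that several of them have a common point, and let $r$ be their largest radius. By the claim, all their radii belong to $[\delta r,r]$, and the corresponding points $x_i$ lie in a ball of radius $Kr$. By (2.10), their number is bounded in terms of $K$ and $\delta$.

The balls thus have bounded overlap, and they lie in a fixed bounded subset of $\mathbb R^{n-1}$. This proves (2.11) and completes the induction. □

### 2.3. The size of the switching set

**THEOREM 2.5.** *Assume (A1) and (A2), and let $w$ have finite order $m\ge1$ at $x_0$. There exist a neighborhood $\mathcal N$ of $x_0$ and $C>0$ such that, for every $0<\rho\le1$, the set*

$$
\{x\in\bar U\cap\mathcal N:\ |w(x)|\le\rho^m\}
$$

*can be covered by $C\rho^{1-n}$ balls of radius $\rho$. The same $\mathcal N$, $C$ and $m$ serve for $\tilde w=G(\cdot,\tilde Z)$, whenever $\tilde Z$ satisfies (A2) with the same $M$ and is sufficiently close to $Z$ in $C(\bar U)^q$.*

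*Proof.* Let $\Phi$ be a smooth diffeomorphism of $I$ onto a neighborhood of $x_0$ in $\bar U$ that is contained in $B(x_0,R)$. If $x_0\in\partial U$, one face of $I$ is mapped into $\partial U$. Put $\xi_0=\Phi^{-1}(x_0)$. We form $S$ and $E_m$ with $w\circ\Phi$, and set

$$
\mu(\xi,r)=1+\sup_{r\le s\le1}s^{-m}S(Q(\xi,s)).
$$

*Step 1. An approximation estimate.* For $\xi$ in a fixed neighborhood of $\xi_0$ in $I$, we claim that

$$
E_m(Q(\xi,r))\le Cr^{m+1}\mu(\xi,r),\qquad0<r\le1 . \tag{2.14}
$$

It suffices to consider small $r$. Apply Lemma 2.1 at $x=\Phi(\xi)$, and choose $j$ with $r_j\asymp r$ and $\Phi(Q(\xi,r))\subset\bar U_{j+2}$.

For $i\le j$ we have $\omega_i\le Cr_i^m\mu(\xi,r)$. Indeed, $U_i\subset\Phi(Q(\xi,Cr_i))$ if $r_i$ is below a fixed threshold, and otherwise the boundedness of $w$ is enough. By (2.4),

$$
\|W_j\|_{C^{m+1}(\bar U_{j+2})}\le C\Big(1+\sum_{i<j}r_i^{1-m}\omega_i\Big)\le C\mu(\xi,r).
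$$

By (2.2), $|w-W_j|\le Cr^{m+2}\mu(\xi,r)$ on this set. Taylor's formula for $W_j\circ\Phi$ proves (2.14). The constant depends on $Z$ only through $M$.

*Step 2. The starting scale.* The function $\mu(\xi_0,\cdot)$ is bounded. By (2.14) and (2.5), the best approximations on the cubes $Q(\xi_0,2^{-j})$ converge to some $P\in\mathcal P_m$ with

$$
w\circ\Phi-P=O(|\xi-\xi_0|^{m+1}).
$$

Since the order is exactly $m$, we have $P\ne0$. Consequently, $S(Q(\xi_0,r))\ge cr^m$ for small $r$. Hence there is $K$ such that, for every sufficiently small $t$,

$$
\mu(\xi,t)\le K,\qquad S(Q(\xi,t))\ge t^m/K\qquad\text{if }\xi\in I,\ |\xi-\xi_0|\le t/4 . \tag{2.15}
$$

After doubling $K$, these inequalities persist, for each fixed $t$, under small uniform perturbations of $w$. The rest of the proof uses only (2.14) and (2.15), and thus also applies to $\tilde w$.

*Step 3. Passage to all smaller scales.* Fix $\xi$ as in (2.15). Put $t_j=2^{-j}t$, let $P_j\in\mathcal P_m$ be a best approximation on $Q(\xi,t_j)$, and define

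$$
\mu_j=\mu(\xi,t_j),\qquad s_j=t_j^{-m}S(Q(\xi,t_j)),\qquad p_j=\sum_{|\gamma|\le m}|\partial^\gamma P_j(\xi)|\,t_j^{|\gamma|-m}.
$$

The exponents $|\gamma|-m$ are nonpositive. Therefore (2.5) and (2.14) give $p_{j+1}\ge p_j-Ct_j\mu_{j+1}$. Since $\mu_j$ is nondecreasing,

$$
p_i\le p_j+Ct\mu_j\qquad(i\le j).
$$

Using (2.5) and (2.14) again, we find $s_i\le C(s_j+t\mu_j)$ for $i\le j$. By (2.15), $\mu_0\le K^2s_0$, so that

$$
\mu_j\le\mu_0+2^m\max_{i\le j}s_i\le C_K(s_j+t\mu_j).
$$

Fix $t$ with $C_Kt\le1/2$. Then $\mu_j\le2C_Ks_j$ for all $j$. By monotonicity, $\mu(\xi,r)\le Cr^{-m}S(Q(\xi,r))$ for all $r\le t$.

Every cube $Q\subset I$ equals $Q(\xi,r_Q)$, where $\xi$ is its center. In view of (2.14) and $\mu\ge1$, we have shown that

$$
E_m(Q)\le Cr_QS(Q),\qquad S(Q)\ge c\,r_Q^m
$$

for all cubes in a fixed neighborhood of $\xi_0$ in $I$.

*Step 4. Conclusion.* For small $r_*$, the cube $Q_*=Q(\xi_0,r_*)$ satisfies (2.6), and $S(Q_*)\ge cr_*^m$. Its image under $\Phi$ is a neighborhood of $x_0$ in $\bar U$. Lemma 2.4, applied with a fixed multiple of $\rho$, proves the assertion for small $\rho$. For the remaining $\rho$ it suffices to enlarge $C$. □

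## 3. Application to the control problem (P)

### 3.1. Assumptions and known results

**(H1)** *The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open, bounded and convex. Either $\Gamma$ is of class $C^{1,1}$, or $n=2$ and $\Omega$ is a polygon.*

**(H2)** *The functions $a,f:\bar\Omega\times\mathbb R\to\mathbb R$ and $L:\bar\Omega\times\mathbb R^2\to\mathbb R$ are of class $C^\infty$. Moreover, $a\ge a_0>0$, $f_y\ge0$, $L_{uu}\ge\Lambda>0$, and $\alpha<\beta$ are real numbers.*

**(H3)** *The boundary $\Gamma$ is of class $C^\infty$ near every point $x\in\Gamma$ at which $L_u(x,0,\alpha)=0$ or $L_u(x,0,\beta)=0$.*

For the integrand (1.2) with $\alpha,\beta\ne0$, assumption (H3) is void.

Let $\mathcal K$ be the set of admissible controls, and write $a_x$ for the gradient of $a$ with respect to $x$. In the adjoint equation [10, (3.16)] the two terms containing $\nabla y_u$ cancel, so that it reads

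$$
-a(x,y_u)\Delta\varphi-a_x(x,y_u)\cdot\nabla\varphi+f_y(x,y_u)\varphi=L_y(x,y_u,u),\qquad\varphi|_\Gamma=0 . \tag{3.1}
$$

We use the following facts from [8], [9] and [10, Sections 3.1 and 4.2]. For $u\in\mathcal K$, equations (1.1) and (3.1) have unique solutions $y_u,\varphi_u\in W^{2,p}(\Omega)\subset C^1(\bar\Omega)$, with some $p>n$. The states are bounded in $W^{2,p}(\Omega)$ uniformly over $\mathcal K$. By the maximum principle and the $W^{2,p}$ estimate for (3.1), so are the adjoint states. Furthermore,

$$
J'(u)v=\int_\Omega\big(L_u(x,y_u,u)+\varphi_u\big)v\,dx .
$$

Finally, $J''(u)$ is a Legendre form on $L^2(\Omega)$: it is weakly lower semicontinuous, and weak convergence together with convergence of its values implies strong convergence.

A control $\bar u\in\mathcal K$ is *stationary* if $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal K$. Every local solution is stationary. Stationarity is equivalent to

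$$
\bar u=\mathbb P_{[\alpha,\beta]}(\bar s),\qquad\text{where }\ L_u(x,\bar y(x),\bar s(x))+\bar\varphi(x)=0 . \tag{3.2}
$$

By the implicit function theorem, $\bar s$ is a smooth function of $(x,\bar y,\bar\varphi)$. Hence $\bar s\in C^1(\bar\Omega)\cap H^2(\Omega)$. The control $\bar u$ and the reduced gradient $\bar d=L_u(\cdot,\bar y,\bar u)+\bar\varphi$ are Lipschitz continuous. Since $L_{uu}\ge\Lambda$, we have

$$
\{\bar u=\alpha\}=\{w_\alpha\ge0\},\qquad\{\bar u=\beta\}=\{w_\beta\le0\},\qquad\Sigma=\{\bar s\in\{\alpha,\beta\}\},
$$

and

$$
|\bar u-\lambda|\le|\bar s-\lambda|\le\Lambda^{-1}|w_\lambda|,\qquad\lambda\in\{\alpha,\beta\}. \tag{3.3}
$$

To connect (P) with Section 2, we freeze the control at a bound $\lambda$:

$$
\begin{aligned}
-\operatorname{div}[a(x,y)\nabla y]+f(x,y)&=\lambda,\\
-a(x,y)\Delta\varphi-a_x(x,y)\cdot\nabla\varphi+f_y(x,y)\varphi&=L_y(x,y,\lambda),\\
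L_u(x,y,\lambda)+\varphi&=0 .
\end{aligned} \tag{3.4}
$$

These are three equations for two unknowns. With $Z=(y,\varphi)$, the first two have the form $\Delta Z=F(x,Z,\nabla Z)$, and the third has the form $G(x,Z)=0$. By (3.3), the pair $(\bar y,\bar\varphi)$ satisfies (A2) with $U=\Omega$ and $w=w_\lambda$. The constant $M$ can be chosen independently of the stationary control.

We say that $\bar u$ has **property (S)** if there are $C>0$ and an integer $m\ge1$ such that, for $\lambda\in\{\alpha,\beta\}$ and $0<\rho\le1$, the set $\{x\in\bar\Omega:|w_\lambda(x)|\le\rho^m\}$ can be covered by $C\rho^{1-n}$ balls of radius $\rho$.

**LEMMA 3.1.** *Assume (H1)–(H3). A stationary control whose switching functions are nowhere flat in $\bar\Omega$ has property (S). If this is the case for all stationary controls, then $C$ and $m$ can be chosen independently of the control.*

*Proof.* Let $x_0\in\bar\Omega$. If $w_\lambda(x_0)\ne0$, the covering estimate near $x_0$ is trivial. If $w_\lambda(x_0)=0$, then either $x_0\in\Omega$, or $x_0\in\Gamma$ and $L_u(x_0,0,\lambda)=0$. In both cases (A1) holds for a small ball $B$, and Theorem 2.5 applies. We cover $\bar\Omega$ by finitely many of the resulting neighborhoods and take the largest $m$.

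The pairs $(\bar y,\bar\varphi)$ of all stationary controls are bounded in $W^{2,p}(\Omega)^2$. By (3.2), a limit of such pairs in $C^1(\bar\Omega)^2$ again belongs to a stationary control. These pairs therefore form a compact subset of $C(\bar\Omega)^2$. The last assertion of Theorem 2.5 and a second finite covering give uniform constants. □

### 3.2. Smooth data of finite type

We say that the data are of **finite type** if, for $\lambda\in\{\alpha,\beta\}$, the overdetermined system (3.4) has no formal power series solution at any point of $\bar\Omega$.

**THEOREM 3.2 (Data of finite type).** *Assume (H1)–(H3), and let the data be of finite type. Then every stationary control of (P) has property (S), with $C$ and $m$ independent of the control.*

*Proof.* If $w_\lambda$ were flat at some point, Lemma 2.2 would give a formal solution of (3.4) there. Hence Lemma 3.1 applies. □

**Remark 3.3.** Let $L=\frac12(y-y_d)^2+\frac\Lambda2u^2$ and $f=f_0(x)+f_1(x)y$. The last two equations in (3.4) give $\varphi=-\Lambda\lambda$ and $y=y_\lambda:=y_d-\Lambda\lambda f_1$. The data are therefore of finite type if and only if neither of the two known functions

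$$
-\operatorname{div}[a(x,y_\lambda)\nabla y_\lambda]+f(x,y_\lambda)-\lambda,\qquad\lambda\in\{\alpha,\beta\},
$$

has a zero of infinite order. Finite type can fail for very simple data, for instance for the Poisson equation with $\alpha=0$ and a harmonic target.

### 3.3. Analytic data

**(H4)** *The functions $a$, $f$ and $L$ are real analytic in neighborhoods of their domains, and $L_{yu}=0$. Near the points named in (H3), the boundary $\Gamma$ is real analytic.*

**THEOREM 3.4 (Analytic data).** *Assume (H1)–(H4), and let $\bar u$ be any stationary control of (P). Then either $\bar u$ has property (S), or $\bar u$ is identically equal to one of the bounds and $\bar d\equiv0$.*

*If neither $L_u(\cdot,0,\alpha)$ nor $L_u(\cdot,0,\beta)$ vanishes identically on $\Gamma$, then all stationary controls have property (S) with the same $C$ and $m$. This applies to (1.2) with $\alpha,\beta\ne0$.*

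*Proof.* Fix $\lambda$ and write $w=w_\lambda$. Since $L_{yu}=0$, we have $w=\bar\varphi-\psi$ with the analytic function $\psi(x)=-L_u(x,0,\lambda)$. Define

$$
\Theta(x,y)=-a(x,y)\Delta\psi(x)-a_x(x,y)\cdot\nabla\psi(x)+f_y(x,y)\psi(x)-L_y(x,y,\lambda).
$$

This function is analytic. As $L_y$ does not depend on $u$, the adjoint equation becomes

$$
a(x,\bar y)\Delta w=\Theta(x,\bar y)-a_x(x,\bar y)\cdot\nabla w+f_y(x,\bar y)w . \tag{3.5}
$$

Suppose that $w$ is flat at $x_0\in\bar\Omega$. We show that $w=0$ near $x_0$. If $x_0\in\Gamma$, then $\Gamma$ is analytic near $x_0$. The restriction $w|_\Gamma=-\psi|_\Gamma$ is then analytic and flat, so it vanishes near $x_0$.

If $\Theta$ vanishes identically near $(x_0,\bar y(x_0))$, then (3.5) gives $|\Delta w|\le C(|w|+|\nabla w|)$ near $x_0$, and Lemma 2.3 applies.

Otherwise, let $(\hat y,\hat\varphi)$ be the formal solution of (3.4) given by Lemma 2.2. By the third equation, $\hat\varphi$ is the Taylor series of $\psi$. The second equation then says that $\Theta(x,\hat y(x))=0$.

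We claim that $\hat y$ converges. After a translation, assume $x_0=0$ and $\bar y(x_0)=0$. Each formal root $\tilde y$ of $\Theta$ with $\tilde y(0)=0$ gives an irreducible divisor $y-\tilde y(x)$ of $\Theta$ in the factorial ring $\mathbb R[[x,y]]$. Distinct roots give nonassociated divisors. Since $\Theta\ne0$, there are only finitely many such roots.

Artin's theorem [3, Theorem 1.2] states that a formal solution without constant term of a system of analytic equations agrees, up to any prescribed order, with a convergent solution. If that order is large enough to distinguish the finitely many roots, the convergent root is $\hat y$ itself. This proves the claim.

Let $Y$ be the sum of $\hat y$. Then $(Y,\psi)$ is an analytic solution of (3.4) near $x_0$, and

$$
V=(\bar y-Y,\ \bar\varphi-\psi)
$$

is flat at $x_0$. Its second component is $w$. Hence (2.1) and the local Lipschitz continuity of $F$ give $|\Delta V|\le C(|V|+|\nabla V|)$. If $x_0\in\Gamma$, then $V|_\Gamma=-(Y,\psi)|_\Gamma$ is analytic and flat, and therefore vanishes near $x_0$. By Lemma 2.3, $V=0$ near $x_0$.

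Let $\mathcal O$ be the set of points of $\bar\Omega$ at which $w$ is flat. We have shown that $w$ vanishes near each of them, so $\mathcal O$ is relatively open. Near a point outside $\mathcal O$, the set $\{w=0\}$ has measure zero by Theorem 2.5. Thus $\mathcal O$ is also closed. As $\bar\Omega$ is connected, either $\mathcal O$ is empty or $w\equiv0$.

If $w_\lambda\equiv0$, then $\bar u\equiv\lambda$, $\bar d\equiv0$, and $L_u(\cdot,0,\lambda)\equiv0$ on $\Gamma$. Both assertions now follow from Lemma 3.1. □

**COROLLARY 3.5.** *Assume (H1)–(H3). Suppose that the data are of finite type and $\bar u$ is a stationary control, or that (H4) holds and $\bar u$ is a nonconstant stationary control. Then:*

(i) *The estimates (1.3) hold, $\mathcal H^{n-1}(\Sigma)<\infty$, and both active sets have finite perimeter.*

(ii) *Strict complementarity holds: $\bar d\ne0$ a.e. on the active sets.*

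(iii) *For every mesh with cells of diameter at most $h\le1$, the cells that meet $\Sigma$ have total measure at most $Ch$.*

*Proof.* The control has property (S). Doubling the radii of the covering balls gives the first estimate in (1.3), and the choice $\rho=\varepsilon^{1/m}$ gives the second. The same coverings bound $\mathcal H^{n-1}(\Sigma)$. The boundaries of the active sets lie in $\Sigma\cup\Gamma$, so these sets have finite perimeter. Assertion (ii) is the identity $|\Sigma|=0$, and (iii) follows from (1.3) with $\rho=h$. □

A cell on which $\bar d$ vanishes somewhere, but not everywhere, meets $\Sigma$. Thus (iii) contains the structural hypothesis of [10, Theorem 4.5].

**Remark 3.6 (Sharpness).** Let $\Omega$ be the unit ball, $a=1$, $f=0$, $L=\frac12(y-y_d)^2+\frac12u^2$ and $\beta=-\alpha=1$. Given $s\in C^\infty(\bar\Omega)$ with $s|_\Gamma=0$, put

$$
\bar u=\mathbb P_{[-1,1]}(s),\qquad y_d=y_{\bar u}-\Delta s .
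$$

Then $\bar u$ is the unique solution of (P), with $\bar\varphi=-s$ and $w_\beta=1-s$.

(a) Take $s=1-((4|x|^2-1)/3)^m$ with $m$ even. Then $y_d$ is a polynomial, and $w_\beta$ vanishes to order $m$ on a sphere. Both exponents in (1.3) are attained. In particular, $m$ cannot be bounded independently of the data.

(b) Choose $u_0\in C_c^\infty(\Omega)$ with $0\le u_0\le1$ and $u_0=1$ on an open ball $B'$. Let $D\subset B'$ be compact, nowhere dense and of positive measure. Take $s=u_0+\chi$, where $\chi\ge0$ is smooth and positive exactly on $B'\setminus D$. Then $\bar u=u_0$ and $y_d\in C^\infty(\bar\Omega)$, but $D\subset\Sigma$. Hence (1.3), (ii) and (iii) all fail. Smoothness of the data alone is not sufficient.

**Remark 3.7.** Our results do not cover analytic problems with $L_{yu}\ne0$ that fail to be of finite type, or switching sets that reach a corner of $\Omega$. The inequality (3.3) requires $\Lambda>0$, and the constants are not claimed to be uniform as $\Lambda\to0$.

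## 4. Error estimates for the problem (P)

Throughout this section, the data and the stationary control $\bar u$ satisfy the assumptions of Corollary 3.5, and $m$ is the integer in (1.3).

### 4.1. The second-order condition

The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Omega)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $\bar d\ne0$. The error analysis of [10] rests on the condition

$$
J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{4.1}
$$

It is known that strict complementarity turns (4.1) into the stronger condition used for Newton methods; compare [7]. By Corollary 3.5, this now happens automatically.

**THEOREM 4.1.** *Under the assumptions of Corollary 3.5, condition (4.1) holds if and only if there are $\delta,\tau>0$ such that*

$$
J''(\bar u)v^2\ge\delta\|v\|_{L^2(\Omega)}^2\quad\text{for all }v\in L^2(\Omega)\text{ that vanish on }\{|\bar d|>\tau\}.
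$$

*Proof.* By strict complementarity, $C_{\bar u}$ is the subspace of functions that vanish on $\{\bar d\ne0\}$. The displayed condition clearly implies (4.1).

Suppose that (4.1) holds and the displayed condition fails. Then there are functions $v_k$ of norm one that vanish on $\{|\bar d|>1/k\}$ and satisfy $J''(\bar u)v_k^2\le1/k$. A subsequence converges weakly to some $v\in C_{\bar u}$ with $J''(\bar u)v^2\le0$. Hence $v=0$ and $J''(\bar u)v_k^2\to0$. The Legendre property gives $v_k\to0$ strongly, a contradiction. □

### 4.2. Discretization and known estimates

We use the discretization of [10, Section 3.2]. Let $\{\mathcal T_h\}$ be a regular, quasi-uniform family of triangulations of convex polytopes $\bar\Omega_h\subset\bar\Omega$ whose boundary vertices lie on $\Gamma$. Equation (1.1) is replaced by its Galerkin approximation with continuous piecewise linear functions.

The discrete problem $(Q_h)$ is to minimize $\int_{\Omega_h}L(x,y_h,u_h)\,dx$ over all pairs that satisfy the discrete equation with $u_h\in\mathcal K_h$. The set $\mathcal K_h\subset\mathcal K$ consists of the controls that are, on $\Omega_h$, either arbitrary (variational discretization), piecewise constant, or continuous and piecewise linear. All controls are extended by $\bar u$ outside $\Omega_h$.

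**THEOREM 4.2** ([10, Theorems 2.13, 3.7, 4.1, 4.2, Lemma 3.8 and (4.21)]). *Let $\bar u$ satisfy (4.1). There are local solutions $(\bar y_h,\bar u_h)$ of $(Q_h)$ that converge to $(\bar y,\bar u)$ in $W^{1,p}(\Omega)\times L^p(\Omega)$. For any such family, let $\bar\varphi_h$ be the discrete adjoint states and put $e_h=\|\bar u_h-\bar u\|_{L^2(\Omega)}$. Then, for small $h$,*

$$
e_h^2\le C\big[h^4+\|u_h-\bar u\|_{L^2(\Omega)}^2+J'(\bar u)(u_h-\bar u)\big]\qquad\forall u_h\in\mathcal K_h, \tag{4.2}
$$

$$
\|\bar y_h-\bar y\|_{L^2(\Omega_h)}+\|\bar\varphi_h-\bar\varphi\|_{L^2(\Omega_h)}\le C(h^2+e_h), \tag{4.3}
$$

$$
\|\bar y_h-\bar y\|_{L^\infty(\Omega_h)}+\|\bar\varphi_h-\bar\varphi\|_{L^\infty(\Omega_h)}\le C(h+e_h). \tag{4.4}
$$

*Moreover, $e_h\le Ch^2$ for the variational discretization, and $e_h\le Ch$ for piecewise constant controls.*

### 4.3. Error estimates for the controls and the active sets

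With Corollary 3.5 available, the argument of [10, Theorem 4.5] needs no hypothesis on the active set. For data of finite type it also applies to general integrands.

**THEOREM 4.3 (Piecewise linear controls).** *Let the assumptions of Corollary 3.5 and (4.1) hold, and let $\bar u_h$ be piecewise linear controls as in Theorem 4.2. Then, for small $h$,*

$$
\|\bar u_h-\bar u\|_{L^2(\Omega_h)}\le Ch^{3/2}.
$$

*Proof.* We insert the nodal interpolant $u_h$ of $\bar u$ in (4.2).

Let $T\in\mathcal T_h$ be disjoint from $\Sigma$. Then either $\bar u$ equals a bound throughout $T$, or $\bar u=\bar s$ and $\bar d=0$ throughout $T$. In both cases, $\bar d\,(u_h-\bar u)=0$ on $T$ and

$$
\|u_h-\bar u\|_{L^2(T)}\le Ch^2\|\bar s\|_{H^2(T)} .
$$

If $T$ meets $\Sigma$, then $\bar d$ has a zero in $T$. Lipschitz continuity gives $|\bar d|+|u_h-\bar u|\le Ch$ on $T$. By Corollary 3.5, these cells have total measure at most $Ch$. The right-hand side of (4.2) is therefore bounded by $Ch^3$. □

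The second estimate in (1.3) controls the error in the active sets. We write $\triangle$ for the symmetric difference.

**THEOREM 4.4 (Active sets).** *Let the assumptions of Corollary 3.5 and (4.1) hold, and let $\bar u_h$ be as in Theorem 4.2. For $\lambda\in\{\alpha,\beta\}$ and small $h$,*

$$
\big|\{\bar u_h=\lambda\}\,\triangle\,\{\bar u=\lambda\}\big|\le
\begin{cases}
Ch^{4/(2m+1)}&\text{for the variational discretization},\\
Ch^{1/m}&\text{for piecewise constant controls}.
\end{cases}
$$

*Proof.* For the variational discretization, put $w_{\lambda,h}=L_u(\cdot,\bar y_h,\lambda)+\bar\varphi_h$. For piecewise constant controls, let $w_{\lambda,h}$ be the cellwise mean of this function. The discrete projection formulas [10, (3.33)–(3.37)] show that, in $\Omega_h$,

$$
\{\bar u_h=\alpha\}=\{w_{\alpha,h}\ge0\},\qquad\{\bar u_h=\beta\}=\{w_{\beta,h}\le0\}.
$$

The symmetric difference is thus contained, up to a null set, in $\{x\in\Omega_h:|w_\lambda|\le|w_\lambda-w_{\lambda,h}|\}$.

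For piecewise constant controls, (4.4) and the Lipschitz continuity of $w_\lambda$ give $|w_\lambda-w_{\lambda,h}|\le Ch$. The assertion follows from (1.3).

For the variational discretization, (4.3) and the uniform boundedness of $\bar y_h$ give $\|w_\lambda-w_{\lambda,h}\|_{L^2(\Omega_h)}\le Ch^2$. By (1.3) and Chebyshev's inequality, the measure in question is at most $C(\varepsilon^{1/m}+h^4\varepsilon^{-2})$ for every $\varepsilon\in(0,1]$. Choose $\varepsilon=h^{4m/(2m+1)}$. □
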